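\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\one}{\mathbf{1}}

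\title{Near-Optimal Identification of Partially Observed\\
Bilinear Dynamical Systems in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of a uniformly stable, partially observed bilinear dynamical
system (BLDS) with $n$ states, $p$ inputs and $m$ outputs from one noisy trajectory of
length $T$. Least squares learns the Markov-like parameters up to lag $L$ from a number of
samples exponential in $L$, and Sattar, Jedra, Fazel and Dean asked whether this can be
avoided. We give an open-loop input design and a polynomial-time estimator that learn the
parameters of all lags at once, with total Frobenius error
$\tilde O(\sqrt{(pn^2+mn+mp)/T})$. The guarantee has no burn-in time, involves no
controllability or observability constant, and needs only two moments of the noise. A lower
bound shows that, for fixed stability and signal-to-noise constants, this rate is minimax
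optimal among open-loop experiments up to logarithmic factors. The same rate is attainable
with i.i.d.\ inputs, but a polynomial-time estimator for such inputs would learn parities
with noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a bilinear dynamical system the input multiplies the state. This small departure from
linearity covers many models in engineering and biology, and it changes the identification
problem substantially. When the state is measured, finite-sample guarantees are available
\cite{SOO22,YLY26}. When it is hidden, one usually proceeds as for linear systems
\cite{HK66,OO22}: estimate the input-output coefficients, then extract a realization. A BLDS
has about $m(p+1)^L$ such \emph{Markov-like parameters} up to lag $L$. Sattar, Jedra, Fazel
and Dean \cite{SJFD25} proved that least squares estimates them with operator-norm error of
order $(p+1)^{L+1}/\sqrt T$, up to polynomial factors, after a burn-in time exponential in
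$L$. Their realization step takes $L\ge 2n$, so its cost is exponential in the order of the
system. They asked whether a careful choice of inputs could remove the exponential dependence.

Later work has developed in two directions. The tutorial \cite{SJSAFD26} revisits the same
regression with self-normalized martingale bounds. No refinement of this kind can remove the
exponential cost, because the Gram matrix is singular until there are as many samples as
features. Petreczky et al.\ \cite{PLLD26} work with state-space predictors, and convert
generalization bounds into bounds on the $H_2$ error, including for bilinear systems. Fitting
such a predictor is a nonconvex problem. Finite-sample bounds for the related class of switched
linear systems appear in \cite{SRD19,RPD25}.

Outside control, a BLDS is essentially a weighted automaton, and its finite-horizon response
is a tensor train. Weighted automata can be learned efficiently from exact queries
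\cite{BBBKV00}. The closest algorithmic result that tolerates errors is due to Golowich, Liu
and Shetty \cite{GLS25b}. They learn the sequence distribution of an input-switched network
over a finite alphabet from polynomially many adaptive, approximate queries. Haberstich, Nouy
and Perrin \cite{HNP21} learn tensor networks from actively chosen evaluations by building
nested subspaces. To our knowledge, none of these works answers the following question:
\begin{center}
\emph{Can a partially observed BLDS be learned in polynomial time from one trajectory,\\
at the rate set by its number of state-space parameters?}
\end{center}
The main obstacle is conditioning. The Hankel matrix of the system has rank at most $n$, but it
is exponentially large. Its nonzero singular values can be arbitrarily small, and some
directions of the state may be reached only by rare input sequences.

\medskip
\noindent\textbf{Contributions:} The answer is yes. Write $d=pn^2+mn+mp$.
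\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{Error bound in polynomial time:} Theorem~\ref{thm:main} learns all Markov-like
parameters with error $\tilde O(\sqrt{d/T})$ in $\tilde O(Td)$ operations. Each input is
uniform on the sphere used in \cite{SJFD25}. The only change is that some input segments are
replayed. The estimator does not need to know $n$.
\item \textbf{Optimality:} Theorem~\ref{thm:lower} gives an $\Omega(\sqrt{d/T})$ lower bound
for every estimator and every bounded open-loop input.
\item \textbf{The role of input design:} Under the i.i.d.\ inputs of \cite{SJFD25}, an
inefficient estimator attains the same rate (Theorem~\ref{thm:iid}). An efficient one would
learn parities with noise (Proposition~\ref{prop:lpn}).
\item \textbf{Realization:} For every minimal system, all state-space matrices are recovered in
polynomial time, up to one common similarity transform (Corollary~\ref{cor:real}).
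\end{itemize}
Several ingredients are borrowed. Compressing one tensor factor at a time is the principle
behind \cite{Ose11,Cra10,HNP21}. Freezing some inputs and averaging over the rest is the
sampling device of \cite{KM93}. Enlarging a subspace when a residual is large, and counting the
enlargements by a volume argument, appear in \cite{BBV15,CLV22,DPW13}. Our geometric allocation
of samples is a form of Levin's work investment strategy \cite{Gol17}. What we add is a
combination of these in which the errors of different lags are orthogonal, and one count of
enlargements controls all accuracy levels together. This gives the sharp rate with no
condition number.

\S\ref{sec:prelim} describes the model and the inputs, and \S\ref{sec:main} gives the estimator
and the results. \S\ref{sec:analysis} presents the analysis, and \S\ref{sec:conclusion} lists
open problems. Complete proofs are in the appendices.

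\medskip
\noindent\textbf{Notations:} $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the Euclidean,
spectral and Frobenius norms, and $\otimes$ is the Kronecker product. For $v\in\R^p$ we set
$\bar v=(1,v^\top)^\top$, with coordinates indexed by $0,\dots,p$. We abbreviate
$v_{i:j}=(v_i,\dots,v_j)$. Empty products are identities. The symbol $\lesssim$ hides absolute
constants. In informal statements, $\tilde O$ also hides logarithms and the constants of
Assumption~\ref{ass:stab}. Running times count real arithmetic operations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}

We observe $(u_t,y_t)_{t=0}^{T-1}$ from the system
\begin{equation}\label{eq:sys}
x_{t+1}=A(u_t)x_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t,\qquad
A(u):=A_0+\sum_{i=1}^p(u)_iA_i,
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^p$, $y_t\in\R^m$ and $x_0=0$. The noise vectors $w_t,z_t$ are
mutually independent and independent of the inputs. They have mean zero and covariance at most
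$\sigma^2I$. This includes $\sigma^2$-subgaussian noise.

For $\ell\ge1$, let $G_\ell$ be the row of blocks $CA_{i_1}\cdots A_{i_{\ell-1}}B$ over all
$i_1,\dots,i_{\ell-1}\in\{0,\dots,p\}$. We estimate the infinite matrix of Markov-like
parameters
\[
G=[\,D\ \ G_1\ \ G_2\ \ \cdots\,].
\]
The target in \cite{SJFD25} is the submatrix $G^{(L)}=[D\ G_1\ \cdots\ G_L]$. Since
$\|\hat G^{(L)}-G^{(L)}\|_\op\le\|\hat G-G\|_F$, our bounds apply to it for every $L$
simultaneously.

\subsection{Input Choice \& Stability}\label{sec:design}

Let $\cU$ be the sphere of radius $\sqrt p$ in $\R^p$, and let $\mu$ be the uniform
distribution on $\cU$.

\begin{assumption}[Stability and scale]\label{ass:stab}
For some $\kappa\ge1$, $\rho\in(0,1)$, $b>0$ and $c\ge1$:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $\|A(v_1)\cdots A(v_k)\|_\op\le\kappa\rho^k$ for all $k\ge1$ and $v_1,\dots,v_k\in\cU$;
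\item $\sqrt p\,\|B\|_\op\le b$, $\sqrt p\,\|D\|_\op\le b$ and $\|C\|_\op\le c$.
\end{enumerate}
\end{assumption}
Part (i) follows from the uniform stability assumed in \cite{SJFD25}, and part (ii) only names
bounds on the remaining matrices. Let $\cK_n$ be the set of systems of order $n$ that satisfy
Assumption~\ref{ass:stab}. For a confidence level $\delta\in(0,1)$, put
\begin{equation}\label{eq:params}
R=(b+\sigma)\Big(1+\frac{\kappa c}{1-\rho}\Big),\qquad
\Lambda=\Big\lceil\log\frac{8mpT}{\delta}\Big\rceil,\qquad
H=\Big\lceil\frac{2\Lambda}{1-\rho}\Big\rceil,\qquad q=8\Lambda .
\end{equation}

\paragraph{Input choice:} Cut the trajectory into \emph{episodes} of $H+1$ consecutive times.
For an episode ending at time $t$, write $v_i=u_{t-i}$ for $0\le i\le H$, and keep only the last
output $y=y_t$. The state is never reset.

\begin{definition}[Batch]
A $(k,K)$-batch consists of $q$ consecutive groups of $K$ episodes. One sequence
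$\beta\sim\mu^{H-k}$ is drawn and used as $v_{k+1:H}$ in all of them. The recent inputs
$v_{0:k}\sim\mu^{k+1}$ are drawn afresh in each episode. Different batches use independent
draws.
\end{definition}

Let $J\ge1$ be the largest integer with $(H+1)(HJ+1)q2^J\le T$, and set $M=2^J$. The
\emph{replay design} runs stages $0,1,\dots,H$ in order.
\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item Stage $k<H$ contains, for each \emph{level} $j=0,\dots,J-1$, exactly $2^j$ batches of
type $(k,M/2^j)$.
\item Stage $H$ is a single $(H,M)$-batch.
\end{itemize}
All remaining inputs are i.i.d.\ from $\mu$. If no such $J$ exists, all inputs are i.i.d.\ and
the estimator returns zero. The whole input sequence can be drawn before the experiment starts.

\section{Learning the Markov-like Parameters}\label{sec:main}

Define the response of the system over one episode by
\begin{equation}\label{eq:f}
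f(v_{1:H})=\sum_{\ell=1}^HCA(v_1)\cdots A(v_{\ell-1})Bv_\ell,\qquad
F(v_{0:H})=Dv_0+f(v_{1:H}).
\end{equation}
The columns of $G^{(H)}$ are the coefficients of $F$ in the monomials $(v_0)_j$ and
$(\bar v_1)_{i_1}\cdots(\bar v_{\ell-1})_{i_{\ell-1}}(v_\ell)_j$, where $j\ge1$. Since
$\E_\mu[\bar v\bar v^\top]=I$, these monomials are orthonormal in $L^2(\mu^{H+1})$. So for any
two systems,
\begin{equation}\label{eq:iso}
\|G^{(H)}-G'^{(H)}\|_F=\|F-F'\|_{L^2}.
\end{equation}
We replace the monomials by a small orthonormal family that is learned from the data, one lag
at a time.

Given a $(k,K)$-batch and a function $\psi(v_{0:k})\in\R^m$, let $\med(\psi)$ be a median of
the $q$ group averages of $\psi(v_{0:k})^\top y$. For a matrix-valued function $\Psi$, let
$\med(\Psi)$ be the vector obtained by doing this for each column.

\paragraph{The estimator:} Start from $\Psi_0=I_m$ and $d_0=m$. For $k=0,\dots,H-1$:
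\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item Set $\hat V=\{0\}\subseteq\R^{d_k}$ and $\eta_j=8R\sqrt{2^jd_k/M}$.
\item Go through the batches of stage $k$ in time order. For a batch of level $j$, compute
$\hat g=\med(\Psi_k)$. If $\dist(\hat g,\hat V)>2\eta_j$, \emph{accept} the batch and replace
$\hat V$ by $\hat V+\operatorname{span}(\hat g)$.
\item Let $Q_k\in\R^{d_k\times r_k}$ be an orthonormal basis of the final $\hat V$. Set
$d_{k+1}=(p+1)r_k$ and
\begin{equation}\label{eq:psi}
\Psi_{k+1}(v_{1:k+1})=\bar v_{k+1}^\top\otimes\big(\Psi_k(v_{1:k})Q_k\big)\in\R^{m\times d_{k+1}}.
\end{equation}
\end{enumerate}
From stage $H$, compute $Q_H=\med(\Psi_H)\in\R^{d_H}$ and $\hat D_{ij}=\med((v_0)_je_i)$, where
$e_i$ is a standard basis vector of $\R^m$. Set $\hat f=\Psi_HQ_H$. If some $r_k$ is zero, the
later matrices are empty and $\hat f=0$.

\paragraph{The returned system:} For $1\le k\le H$, split $Q_k$ into blocks
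$Q_{k,0},\dots,Q_{k,p}$ of $r_{k-1}$ rows, and let $Q_k(v)=\sum_{i=0}^p(\bar v)_iQ_{k,i}$. Then
$\hat f=Q_0Q_1(v_1)\cdots Q_H(v_H)$. The estimator returns the BLDS with state blocks
$x^{(\ell)}\in\R^{r_{\ell-1}}$, $1\le\ell\le H$, given by
\begin{equation}\label{eq:out}
\begin{aligned}
x^{(\ell)}_{t+1}&=Q_\ell(u_t)x_t^{(\ell+1)}
+\big(Q_\ell(u_t)-Q_\ell(0)\big)Q_{\ell+1}(0)\cdots Q_H(0),\qquad x^{(H+1)}_t:=0,\\
\hat y_t&=Q_0x_t^{(1)}+\hat Du_t .
\end{aligned}
\end{equation}
By telescoping, its response is $\hat Dv_0+\hat f(v_{1:H})-\hat f(0)$. Let $\hat G$ be its
matrix of Markov-like parameters, which vanish beyond lag $H$. Any entry of $\hat G$ can be
computed from \eqref{eq:out} in polynomial time.

\begin{theorem}[Learning all Markov-like parameters]\label{thm:main}
Let $T\ge1$, $\delta\in(0,1)$ and $d=pn^2+mn+mp$. Suppose that Assumption~\ref{ass:stab} holds
and the inputs follow the replay design. With probability at least $1-\delta$,
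\begin{equation}\label{eq:main}
\|\hat G-G\|_F\le\varepsilon_T:=C_0R\sqrt{\frac{d\,\Lambda^7}{(1-\rho)^3\,T}},
\end{equation}
where $C_0\ge1$ is an absolute constant. On the same event, the returned system has order
$O(n\Lambda^2/(1-\rho))$, and the estimator uses $O(Td\Lambda^2)$ operations.
\end{theorem}

Thus $\tilde O(d/\varepsilon^2)$ samples give accuracy $\varepsilon$ at all lags. The bound of
\cite[Theorem~1]{SJFD25} needs order $(p+1)^{2L+2}/\varepsilon^2$ samples for the first $L$
lags. The only prior knowledge our method uses is $R$ and $\rho$. The next result shows that
$d/T$ cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\rho\ge1/2$, $w_t=0$, $z_t\sim N(0,\sigma^2I)$ with $\sigma>0$, and
$T\ge16\sigma^2dp^3n^6/b^2$. Fix any law for the input sequence, independent of the noise, with
$\|u_t\|\le\sqrt p$. For every estimator $\hat G$ there is a system in $\cK_n$ such that
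\[
\PP\Big(\|\hat G-G\|_F\ge c_0\,\sigma\sqrt{d/T}\Big)\ge1/7,
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

\begin{remark}[Scope]\label{rem:scope}
Theorems~\ref{thm:main} and~\ref{thm:lower} match in $n,p,m,T$ up to logarithms when
$\kappa,\rho,c$ and $b/\sigma$ are fixed. The constant $b$ bounds $\|Bu\|$ and $\|Du\|$ on
$\cU$. If one fixes $\|B\|_\op$ and $\|D\|_\op$ instead, a gap of $\sqrt p$ remains. We do not
claim optimality in $1-\rho$ or as $\sigma\to0$. Least squares can also be preferable when only
very few lags are wanted.
\end{remark}

We next return to the i.i.d.\ inputs of \cite{SJFD25}. The following two results show that
replay matters for computation, and not for the statistical rate.

\begin{theorem}[Independent inputs]\label{thm:iid}
Let the inputs be i.i.d.\ from $\mu$. There is an estimator that knows $\cK_n$ and returns a
system in $\cK_n$, with the following property. For every true system in $\cK_n$, with
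probability at least $1-\delta$,
\[
\|\hat G-G\|_F\lesssim
R\sqrt{\frac{\Lambda\big(d\log\frac{2\kappa T}{1-\rho}+\log\frac1\delta\big)}{(1-\rho)\,T}}.
\]
\end{theorem}

This estimator searches an exponentially large net. It is close in spirit to the bounds of
\cite{PLLD26}, and its proof uses standard tools. For the hardness result, recall
\emph{learning parity with noise} (LPN) \cite{BKW03}. One must find $S\subseteq\{1,\dots,N\}$
from uniform samples $x\in\{\pm1\}^N$ with labels $\chi_S(x)=\prod_{i\in S}x_i$, each flipped
independently with probability $1/4$. LPN is widely conjectured to need superpolynomial time.

\begin{proposition}[Independent inputs are computationally hard]\label{prop:lpn}
Let $p=m=b=c=\sigma=1$, $w_t=0$ and $z_t\sim N(0,1)$, and let the inputs be i.i.d.\ from $\mu$.
Suppose that an algorithm uses time and samples polynomial in
$(n,\kappa,(1-\rho)^{-1},\varepsilon^{-1})$. Suppose also that, for every system in $\cK_n$, it
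returns with probability at least $2/3$ a BLDS with $\|\hat G-G\|_F\le\varepsilon$. Then LPN
can be solved in randomized polynomial time.
\end{proposition}

Finally, we recover the state-space matrices. For a word $a=(i_1,\dots,i_k)$ over
$\{0,\dots,p\}$, let $A_a=A_{i_1}\cdots A_{i_k}$. The Hankel matrix
$\cH=[CA_aA_{a'}B]_{a,a'}$ is indexed by all finite words. The system is \emph{minimal} if
$\cH$ has rank $n$.

\begin{corollary}[The BLDS parameter recovery]\label{cor:real}
Suppose the system is minimal, and let $s_1\ge\dots\ge s_n>0$ be the singular values of $\cH$.
Assume that $\Delta:=2\sqrt H\varepsilon_T\le s_n/4$. On the event of Theorem~\ref{thm:main},
given $n$, linear algebra on matrices of polynomial size produces $\hat A_i,\hat B,\hat C$ such
that, for one invertible matrix $S$,
\[
\|\hat B-SB\|_\op\le\Delta,\qquad
\max\Big\{\|\hat C-CS^{-1}\|_\op,\ \max_{0\le i\le p}\|\hat A_i-SA_iS^{-1}\|_\op\Big\}
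\le\frac{4s_1\Delta}{s_n^2}.
\]
\end{corollary}
In contrast with \cite[Remark~1]{SJFD25}, no individual pair $(A_i,B)$ has to be controllable,
and no pair $(A_i,C)$ has to be observable.

\section{Sample Complexity Analysis}\label{sec:analysis}

In this section $J\ge1$ exists. The symbols $\E_v$, $\E_\beta$ and $\PP_\beta$ integrate over
fresh independent draws from $\mu$, with all learned quantities held fixed. By \eqref{eq:psi}
and induction,
\begin{equation}\label{eq:ortho}
\E_v[\Psi_k^\top\Psi_k]=I_{d_k}.
\end{equation}
This identity is exact, whatever errors earlier stages have made. It plays the role of
persistence of excitation. Define the coefficient vectors
\[
g_k(\beta)=\E_{v}\big[\Psi_k(v_{1:k})^\top f(v_{1:k},\beta)\big]\in\R^{d_k},\qquad
\beta\in\cU^{H-k}.
\]
For $k=H$ this is a constant vector $g_H$. Appendix~\ref{app:decomp} shows that
\begin{equation}\label{eq:decomp}
\|\hat G-G\|_F^2\le
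\underbrace{\sum_{k=0}^{H-1}\E_\beta\|(I-Q_kQ_k^\top)g_k(\beta)\|^2}_{\text{Compression}}
+\underbrace{\|Q_H-g_H\|^2+\|\hat D-D\|_F^2}_{\text{Estimation}}
+\underbrace{\sum_{\ell>H}\|G_\ell\|_F^2}_{\text{Truncation}}.
\end{equation}
The errors of the $H$ stages add, and none is amplified by a later stage. The truncation term
is at most $R^2/T$ by Lemma~\ref{lem:stab}. We treat the other terms in turn.

\subsection{Analysis of the Estimation Error}

The learned features may take exponentially large values, so we use nothing about them except
\eqref{eq:ortho}. This is enough for the median of means (see \cite{LM19}), because uniform
stability bounds the second moment of the output under every input sequence.

\begin{proposition}\label{prop:est}
There is an event $\cE_1$ of probability at least $1-\delta/8$ on which the following hold. For
every $k<H$, every level-$j$ batch of stage $k$, with frozen sequence $\beta$, satisfies
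$\|\hat g-g_k(\beta)\|\le\eta_j$. Moreover,
\[
\|Q_H-g_H\|^2+\|\hat D-D\|_F^2\le64R^2(d_H+mp)/M .
\]
\end{proposition}

\subsection{Analysis of the Feature Dimension}

The frozen inputs affect the output only through the state. Hence all vectors $g_k(\beta)$ lie
in one subspace of dimension at most $n+1$. Their estimates do not, but few of them can be
accepted.

\begin{proposition}\label{prop:rank}
On $\cE_1$, we have $r_k\le(n+1)J$ for all $k<H$.
\end{proposition}

The bound does not involve $d_k$, so the dimension does not grow from one stage to the next.

\subsection{Analysis of the Compression Error}

A direction can matter because it has a small coefficient for most $\beta$, or a large
coefficient for rare $\beta$. Low levels measure a few sequences accurately, and high levels
measure many sequences coarsely. At level $j$, the squared threshold and the number of batches
are both proportional to $2^j$. As a result, the mean squared residual is controlled by the
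total number of accepted batches.

\begin{proposition}\label{prop:comp}
There is an event $\cE_2$ of probability at least $1-\delta/8$ such that, on $\cE_1\cap\cE_2$
and for all $k<H$,
\[
\E_\beta\|(I-Q_kQ_k^\top)g_k(\beta)\|^2\le\frac{576R^2d_k\,(1+4r_k+4\Lambda)}{M}.
\]
\end{proposition}

The leading factor $d_kr_k$ is the number of entries of $Q_k$. Appendix~\ref{app:main} proves
the three propositions and deduces Theorem~\ref{thm:main}.

\section{Conclusion and Future Direction}\label{sec:conclusion}

The exponential cost of identifying a partially observed BLDS can be removed, in both samples
and computation. Replaying random input segments suffices, and the resulting rate is governed
by the number of state-space parameters.

Three questions remain open. The first is the sharp dependence on $1-\rho$ and on the
signal-to-noise ratio. The second is whether inputs chosen by feedback can beat the rate of
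Theorem~\ref{thm:lower}. The third, already posed in \cite{SJFD25}, is the marginally stable
case, where our episodes no longer decouple.

\appendix

\section{Consequences of Stability}\label{app:stab}

Consider an episode ending at time $t$, and let $O_\ell=CA(u_{t-1})\cdots A(u_{t-\ell+1})$.
Iterating \eqref{eq:sys} gives $y=y^\circ+\epsilon$, where
\[
y^\circ=F(v_{0:H})+z_t+\sum_{\ell=1}^HO_\ell w_{t-\ell},\qquad
\epsilon=\sum_{\ell=H+1}^tO_\ell(Bu_{t-\ell}+w_{t-\ell}).
\]
The vector $y^\circ$ depends only on the inputs and noises of its own episode. Let $\cE_0$ be
the event that $\|\epsilon\|\le R/\sqrt T$ in every episode.

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{ass:stab}, with inputs in $\cU$ that are independent of the noise:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $\|f\|\le R$ on $\cU^H$, and $\E[(h^\top y^\circ)^2\mid\text{inputs}]\le R^2\|h\|^2$ for
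all $h\in\R^m$;
\item $\PP(\cE_0)\ge1-\delta/64$;
\item $\|G\|_F\le R$ and $\sum_{\ell>H}(\ell-H)\|G_\ell\|_F^2\le R^2/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma=1+\kappa c/(1-\rho)$. We have $\|O_\ell\|_\op\le\kappa c\rho^{\ell-1}$ and
$\rho^H\le e^{-2\Lambda}\le(\delta/(8mpT))^2$.

(a) Both $\|f\|$ and $\|F\|$ are at most $b\Gamma$. Given the inputs, $y^\circ-F$ has mean zero
and covariance at most $\sigma^2(1+\sum_\ell\|O_\ell\|_\op^2)I\preceq\sigma^2\Gamma^2I$.
Finally, $(b^2+\sigma^2)\Gamma^2\le R^2$.

(b) Given the inputs, $\E\|O_\ell w_{t-\ell}\|\le\sigma\|O_\ell\|_F\le\sigma\sqrt m\|O_\ell\|_\op$.
Hence $\E\|\epsilon\|\le\sqrt mR\rho^H$. Markov's inequality and a union bound over at most $T$
episodes give $\PP(\cE_0^c)\le T\sqrt{mT}\rho^H\le\delta/64$.

(c) Orthonormality of the monomials gives $\|D\|_F\le b$ and
\[
\|G_\ell\|_F^2=\E_v\|CA(v_1)\cdots A(v_{\ell-1})Bv_\ell\|^2\le(\kappa bc)^2\rho^{2\ell-2}.
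\]
So $\|G\|_F\le b\Gamma\le R$. The weighted tail is at most
$(\kappa bc)^2\rho^{2H}/(1-\rho^2)^2\le R^2\rho^{2H}\le R^2/T$.
\end{proof}

\begin{lemma}[Median of means]\label{lem:mom}
Consider a $(k,K)$-batch with any number $q\ge1$ of groups. Let $\cF$ be generated by its
frozen sequence $\beta$ and by all inputs and noises before the batch. Let $\psi(v_{0:k})$ be
an $\cF$-measurable function with $\E_v\|\psi\|^2=1$. Outside an event of conditional
probability at most $e^{-q/4}$, the event $\cE_0$ implies
\[
\big|\med(\psi)-\E_v[\psi(v_{0:k})^\top F(v_{0:k},\beta)]\big|\le8R/\sqrt K .
\]
\end{lemma}

\begin{proof}
Condition on $\cF$, and call the expectation in the display $\theta$. The pairs
$(v_{0:k},y^\circ)$ are independent across the episodes of the batch. Each $\psi^\top y^\circ$
has mean $\theta$, and its second moment is at most $R^2$ by Lemma~\ref{lem:stab}(a).

Call a group \emph{good} if its average of $\psi^\top y^\circ$ is within $4R/\sqrt K$ of
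$\theta$ and its average of $\|\psi\|^2$ is at most $16$. By the inequalities of Chebyshev and
Markov, the groups are good independently, each with probability at least $7/8$. By Hoeffding's
inequality, more than half are good except with probability $e^{-2q(3/8)^2}\le e^{-q/4}$.

On $\cE_0$, the Cauchy--Schwarz inequality bounds the average of $|\psi^\top\epsilon|$ over a
good group by $4R/\sqrt T\le4R/\sqrt K$. So more than half of the observed group averages lie
within $8R/\sqrt K$ of $\theta$, and so does their median.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of the Decomposition \eqref{eq:decomp}}\label{app:decomp}

Let $f_k=\Psi_k(v_{1:k})g_k(v_{k+1:H})$, so that $f_0=f$. Fix $k<H$. The function
$Q_k^\top g_k$ is affine in $v_{k+1}$, and $\E_\mu[\bar v\bar v^\top]=I$. Therefore
\[
Q_k^\top g_k(v_{k+1:H})=\sum_{i=0}^p(\bar v_{k+1})_i\,
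\E_{v'\sim\mu}\big[(\bar v')_i\,Q_k^\top g_k(v',v_{k+2:H})\big].
\]
By \eqref{eq:psi}, the expectations on the right are the $p+1$ blocks of $g_{k+1}(v_{k+2:H})$.
Multiplying by $\Psi_kQ_k$ gives $f_{k+1}=\Psi_kQ_kQ_k^\top g_k$, and hence
\[
f_k-f_{k+1}=\Psi_k(I-Q_kQ_k^\top)g_k .
\]
Integrate over $v_{1:k}$ first and use \eqref{eq:ortho}. This shows that $f_k-f_{k+1}$ has
squared $L^2$ norm $\E_\beta\|(I-Q_kQ_k^\top)g_k\|^2$. It also shows that $f_k-f_{k+1}$ is
orthogonal to every function of the form $\Psi_kQ_kh(v_{k+1:H})$. The functions
$f_{k+1},\dots,f_H$ and $\hat f$ all have this form. Thus the terms of
$f-\hat f=\sum_{k<H}(f_k-f_{k+1})+\Psi_H(g_H-Q_H)$ are pairwise orthogonal, and
\[
\|f-\hat f\|_{L^2}^2=\sum_{k<H}\E_\beta\|(I-Q_kQ_k^\top)g_k\|^2+\|Q_H-g_H\|^2 .
\]
Since $\hat f$ is affine in each argument, $\hat f(0)=\E_v\hat f$. Also $\E_vf=0$. So
subtracting $\hat f(0)$ from $\hat f$ does not increase its distance to $f$. Now
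\eqref{eq:decomp} follows from \eqref{eq:iso} and the fact that $\hat G_\ell=0$ for $\ell>H$.
\qed

\subsection{Proof of Proposition~\ref{prop:est}}

The function $\Psi_k$ is determined before stage $k$ starts, and its columns have unit $L^2$
norm by \eqref{eq:ortho}. Since $\E_\mu v_0=0$, we have
$\E_v[\Psi_k^\top F(v_{0:k},\beta)]=g_k(\beta)$. The function $(v_0)_je_i$ also has unit norm,
and its inner product with $F$ is $D_{ij}$. So Lemma~\ref{lem:mom} applies to every median that
the estimator computes.

There are at most $T$ batches. In particular $r_k\le T$ always, so each batch needs at most
$2pT+m+mp\le4mpT$ medians. Let $\cE_1$ be the event that $\cE_0$ holds and none of the
exceptional events of Lemma~\ref{lem:mom} occurs. Then
\[
\PP(\cE_1^c)\le\delta/64+4mpT^2e^{-2\Lambda}\le\delta/64+\delta/16\le\delta/8 .
\]
Summing the squared coordinate errors, with $K=M/2^j$ or $K=M$, gives both claims. \qed

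\subsection{Proof of Proposition~\ref{prop:rank}}

The next lemma is a variant of the determinant argument in \cite{DPW13}. See also \cite{CLV22}.

\begin{lemma}\label{lem:vol}
Let $V$ be a subspace of dimension at most $\nu$, and let $M\ge1$. Suppose that $h_1,\dots,h_r$
satisfy $\|h_i\|^2\le M$, $\dist(h_i,V)\le1$ and
$\dist(h_i,\operatorname{span}(h_1,\dots,h_{i-1}))\ge2$. Then $r\le\nu\log_2M$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $V$. Put $S=I-(1-1/M)P$ and
$W=[h_1\ \cdots\ h_r]$. Then $h_i^\top Sh_i=\|(I-P)h_i\|^2+\|Ph_i\|^2/M\le2$, so Hadamard's
inequality gives $\det(W^\top SW)\le2^r$.

Take a QR factorization $W=UZ$. The last hypothesis gives $|\det Z|\ge2^r$. The eigenvalues of
$U^\top SU=I-(1-1/M)U^\top PU$ lie in $[1/M,1]$, and at most $\nu$ of them differ from $1$.
Hence $\det(W^\top SW)\ge4^rM^{-\nu}$. Together, the two bounds give $2^r\le M^\nu$.
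\end{proof}

Fix $k<H$. If $d_k=0$ there is nothing to prove, so let $d_k\ge1$. Splitting the sum
\eqref{eq:f} at $\ell=k$ gives
\[
f(v_{1:k},\beta)=f(v_{1:k},0)+CA(v_1)\cdots A(v_k)\,x(\beta),\qquad
x(\beta)=\sum_{\ell=k+1}^HA(v_{k+1})\cdots A(v_{\ell-1})Bv_\ell,
\]
where $\beta=v_{k+1:H}$. So $g_k(\beta)$ is an affine function of $x(\beta)\in\R^n$, and its
values lie in a subspace $V$ of dimension at most $n+1$. By Bessel's inequality and
Lemma~\ref{lem:stab}(a),
\begin{equation}\label{eq:gbound}
\|g_k(\beta)\|\le R .
\end{equation}
Divide each accepted vector $\hat g$ by the number $\eta_j$ of its level, and list the results
in order as $h_1,\dots,h_{r_k}$. On $\cE_1$ we have $\dist(h_i,V)\le1$. Since $M\ge2$, we also
have $\|h_i\|\le1+R/\eta_0\le1+\sqrt M/8\le\sqrt M$. The acceptance rule supplies the last
hypothesis of Lemma~\ref{lem:vol}. Hence $r_k\le(n+1)J$. \qed

\subsection{Proof of Proposition~\ref{prop:comp}}

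Fix $k<H$ and condition on everything before stage $k$. We may assume $d_k\ge1$. Number the
batches of the stage in time order. Let $\beta_i$ and $j(i)$ be the frozen sequence and the
level of batch $i$, and let $\hat V_{i-1}$ be the subspace held just before it. Write
$X(\beta)=\|(I-Q_kQ_k^\top)g_k(\beta)\|$.

\medskip\noindent$\bullet$ \textbf{Step 1) From counts to probabilities:} We use the
online-to-batch argument of \cite{Lit89}. Define
\[
I_i=\one\{\dist(g_k(\beta_i),\hat V_{i-1})>3\eta_{j(i)}\},\qquad
\pi_i=\PP_\beta\big(\dist(g_k(\beta),\hat V_{i-1})>3\eta_{j(i)}\big).
\]
The sequence $\beta_i$ is independent of everything before batch $i$. So
$\E[e^{-I_i}\mid\text{past}]=1-(1-e^{-1})\pi_i\le e^{-\pi_i/2}$, and therefore
$\E\exp(\sum_i(\pi_i/2-I_i))\le1$. By Markov's inequality, with probability at least
$1-e^{-\Lambda}$,
\begin{equation}\label{eq:mart}
\sum_i\pi_i\le2\sum_iI_i+2\Lambda .
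\end{equation}
Let $\cE_2$ be the event that \eqref{eq:mart} holds in all $H\le T$ stages. Then
$\PP(\cE_2^c)\le Te^{-\Lambda}\le\delta/8$.

On $\cE_1$, the equality $I_i=1$ forces $\dist(\hat g,\hat V_{i-1})>2\eta_{j(i)}$, so batch $i$
is accepted. Thus $\sum_iI_i\le r_k$. The subspaces only grow, so
$\pi_i\ge\PP_\beta(X>3\eta_{j(i)})$. Level $j$ has $2^j$ batches. Hence, on $\cE_1\cap\cE_2$,
\begin{equation}\label{eq:tail}
\sum_{j=0}^{J-1}2^j\,\PP_\beta(X>3\eta_j)\le2r_k+2\Lambda .
\end{equation}

\noindent$\bullet$ \textbf{Step 2) Summing over levels:} By \eqref{eq:gbound},
$X\le R\le3\eta_J$. So, pointwise,
\[
X^2\le9\eta_0^2+\sum_{j=0}^{J-1}9\eta_{j+1}^2\one\{X>3\eta_j\}.
\]
Since $\eta_{j+1}^2=2\cdot2^j\eta_0^2$, the bound \eqref{eq:tail} gives
$\E_\beta X^2\le9\eta_0^2(1+4r_k+4\Lambda)$. Substituting $\eta_0^2=64R^2d_k/M$ finishes the
proof. \qed

\subsection{Finalizing the Proof}

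If no $J\ge1$ exists, then $T<2q(H+1)^2\lesssim\Lambda^3/(1-\rho)^2$. In that case the zero
estimate satisfies \eqref{eq:main}, because $\|G\|_F\le R$.

Otherwise $J\le\log_2T\lesssim\Lambda$, and the maximality of $J$ gives
$1/M\lesssim H^2\Lambda^2/T$. Work on $\cE_1\cap\cE_2$, which has probability at least
$1-\delta$. By Proposition~\ref{prop:rank}, $r_k\lesssim n\Lambda$ for $k<H$. So
$d_k\lesssim pn\Lambda$ for $1\le k\le H$, while $d_0=m$. Insert Propositions~\ref{prop:est}
and~\ref{prop:comp} and Lemma~\ref{lem:stab}(c) into \eqref{eq:decomp}:
\[
\|\hat G-G\|_F^2\lesssim\frac{R^2}{M}\big(mn\Lambda+Hpn^2\Lambda^2+mp\big)
\lesssim\frac{R^2H^3\Lambda^4d}{T}\lesssim\frac{R^2\Lambda^7d}{(1-\rho)^3T}.
\]
The order of \eqref{eq:out} is $\sum_{k<H}r_k\lesssim Hn\Lambda$.

For the running time, let $r=(n+1)J$. The recursion
$\Psi_{k+1}^\top y=\bar v_{k+1}\otimes(Q_k^\top\Psi_k^\top y)$ processes one episode in
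$O(Hpr^2+mr+mp)$ operations, and there are at most $T/(H+1)$ episodes. Medians take linear
time. A Gram--Schmidt step costs $O(d_kr)$ per batch, and the nonzero blocks of \eqref{eq:out}
cost $O(Hpr^2)$. The total is $O(Td\Lambda^2)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\noindent$\bullet$ \textbf{Step 1) Three families of systems:} Each family is indexed by a
matrix $\Theta$ with $N$ entries and $\|\Theta\|_F\le1$. Its output has the form
\begin{equation}\label{eq:family}
y_t=\lambda\sum_{i=1}^N\Theta_i\phi_i(t)+z_t,\qquad\text{where}\qquad
\sum_{t<T}\sum_{i=1}^N\E\|\phi_i(t)\|^2\le NT .
\end{equation}
Here $\phi_i(t)$ is a monomial in the inputs times a basis vector of $\R^m$, with $u_t=0$ for
$t<0$. The numbers $\lambda\Theta_i$ occupy $N$ distinct entries of $G$.

\emph{Family (a).} Take $D=(b/\sqrt p)\Theta$, and let all other matrices vanish. Then
\eqref{eq:family} holds with $N=mp$ and $\lambda=b/\sqrt p$.

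For the other two families, assume $n\ge5$ and let $k=\lfloor n/5\rfloor$. Choose $h\ge0$ with
$(p+1)^h\le k<(p+1)^{h+1}$. Set $r=\lfloor k/(p+1)^h\rfloor\in[1,p]$ and $s=r(p+1)^h$, so that
$n/20\le s\le n/5$. Let $\alpha=\rho/\sqrt{p+1}$, and let $E,E'\in\R^{r\times p}$ each select
$r$ coordinates. Both families start with the chain of state blocks
\[
x^{(0)}_{t+1}=(b/\sqrt p)\,Eu_t,\qquad
x^{(i)}_{t+1}=\alpha\,\bar u_t\otimes x_t^{(i-1)}\quad(1\le i\le h).
\]
Its total dimension is at most $2s$, and its last block has dimension $s$.

\emph{Family (b).} Set $y_t=c\,\Theta x_t^{(h)}+z_t$ with $\Theta\in\R^{m\times s}$. Then
$N=ms$, $\lambda=bc\alpha^h/\sqrt p$, and
$\sum_i\|\phi_i(t)\|^2\le m(p+1)^h\|Eu_{t-h-1}\|^2$.

\emph{Family (c).} With $\Theta\in\R^{s\times(p+1)s}$, continue the chain by
\begin{align*}
x^{(h+1)}_{t+1}&=\alpha\,\Theta(\bar u_t\otimes x_t^{(h)}),\\
x^{(i)}_{t+1}&=\alpha\,(\bar u_t^\top\otimes I)x_t^{(i-1)}\qquad(h+2\le i\le2h+1),\\
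x^{(2h+2)}_{t+1}&=\alpha\,(E'u_t)^\top x_t^{(2h+1)},
\end{align*}
and set $y_t=c\,x_t^{(2h+2)}e_1+z_t$. The total dimension is at most $4s+1\le n$. The noiseless
output is
\[
\lambda\,(\bar u_{t-h-1}\otimes\cdots\otimes\bar u_{t-2}\otimes E'u_{t-1})^\top\,\Theta\,
(\bar u_{t-h-2}\otimes\cdots\otimes\bar u_{t-2h-2}\otimes Eu_{t-2h-3})\,e_1,
\]
with $\lambda=bc\alpha^{2h+2}/\sqrt p$. Here $N=(p+1)s^2$, and
$\sum_i\|\phi_i(t)\|^2\le(p+1)^{2h+1}\|E'u_{t-1}\|^2\|Eu_{t-2h-3}\|^2$.

For a uniformly random selection $E$ and $\|u\|\le\sqrt p$, the mean of $\|Eu\|^2$ is at most
$r$. Averaging over independent $E$ and $E'$ shows that, in each of (b) and (c), some fixed
choice satisfies \eqref{eq:family}.

Pad all states with zeros to dimension $n$. In every family, $A(u)$ is a block shift whose
blocks have norm at most $\rho$ on $\cU$. So Assumption~\ref{ass:stab} holds. Since
$2^h\le(p+1)^h\le n$, $\rho\ge1/2$ and $c\ge1$, we always have $\lambda\ge b/(8p^{3/2}n^3)$.
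The largest available family satisfies $d/421\le N\le d$. For $n<5$ this holds because
$d\le21mp$.

\medskip\noindent$\bullet$ \textbf{Step 2) Assouad's argument} (see \cite{Tsy09})\textbf{:} In
the largest family, take $\lambda\Theta_i=\tau\omega_i$, where $\tau^2=\sigma^2/(4T)$ and
$\omega$ is uniform on $\{\pm1\}^N$. The condition on $T$ gives $\|\Theta\|_F\le1$. The
Kullback--Leibler divergence between the laws of the data for two sign vectors that differ only
at $i$ is
\[
\mathrm{KL}_i=\frac{2\tau^2}{\sigma^2}\sum_{t<T}\E\|\phi_i(t)\|^2 .
\]
By \eqref{eq:family}, the average of $\mathrm{KL}_i$ over $i$ is at most $1/2$.

Let $\hat\omega_i$ be the sign of the corresponding entry of $\hat G$. Pinsker's inequality
gives $\PP(\hat\omega_i\ne\omega_i)\ge\frac12(1-\sqrt{\mathrm{KL}_i/2})$. By Jensen's
inequality, the number $Z$ of wrong signs has mean at least $N/4$. Since $Z\le N$, it follows
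that $\PP(Z\ge N/8)\ge1/7$, and the same holds for some fixed $\omega$. On that event,
$\|\hat G-G\|_F^2\ge\tau^2N/8=\sigma^2N/(32T)$. \qed

\section{Proofs for Independent Inputs}

\subsection{Proof of Theorem~\ref{thm:iid}}

We use a minimum distance estimator in the manner of \cite{Yat85}.

\medskip\noindent$\bullet$ \textbf{Step 1) Covering:} The parameter space has dimension at most
$3d$. The set $\cK_n$ lies in the unit ball of the norm
\[
\max\Big\{\sup_{v\in\cU}\frac{\|A(v)\|_\op}{\kappa\rho},\ \frac{\sqrt p\|B\|_\op}{b},\
\frac{\|C\|_\op}{c},\ \frac{\sqrt p\|D\|_\op}{b}\Big\}.
\]
Let $\gamma=(1-\rho)/(2\kappa^2\sqrt T)$. A maximal $\gamma$-separated subset $\cN$ of $\cK_n$
is a $\gamma$-net, and comparing volumes gives $|\cN|\le(3/\gamma)^{3d}$.

Take two systems in $\cK_n$ at distance at most $\gamma$. Exchange the $\ell+1$ factors in the
$\ell$-th term of \eqref{eq:f} one at a time, from left to right. Each exchange changes the
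term by at most $\gamma bc\kappa^3\rho^{\ell-1}$. Hence, on $\cU^{H+1}$,
\[
\|F-F'\|\le\gamma b\Big(1+\frac{2c\kappa^3}{(1-\rho)^2}\Big)
\le\frac{2\gamma\kappa^2R}{1-\rho}=\frac R{\sqrt T}.
\]

\noindent$\bullet$ \textbf{Step 2) Selection:} Let $q'=\lceil4\log(2|\cN|^2/\delta)\rceil$ and
$K=\lfloor T/((H+1)q')\rfloor$. If $K=0$, return the zero system, whose error is at most
$R\le R\sqrt{(H+1)q'/T}$. Otherwise, the first $q'K$ episodes form an $(H,K)$-batch with $q'$
groups. Let $\psi$ range over the functions $(F'-F'')/\|F'-F''\|_{L^2}$, where $F'\ne F''$ are
responses of systems in $\cN$. Return a system in $\cN$ whose response $\hat F$ minimizes
\[
\operatorname{score}(F')=\max_\psi|\langle\psi,F'\rangle_{L^2}-\med(\psi)| .
\]
By Lemmas~\ref{lem:stab}(b) and~\ref{lem:mom}, with probability at least $1-\delta$, every
$\med(\psi)$ is within $8R/\sqrt K$ of $\langle\psi,F\rangle_{L^2}$.

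By Step 1, some response $F^\circ$ from the net is within $R/\sqrt T$ of $F$. Its score is at
most $9R/\sqrt K$, and so is the score of $\hat F$. Taking $\psi$ proportional to
$\hat F-F^\circ$ gives $\|\hat F-F^\circ\|_{L^2}\le18R/\sqrt K$. Now apply \eqref{eq:iso}, and
apply Lemma~\ref{lem:stab}(c) to both the true and the returned system. This yields
\[
\|\hat G-G\|_F\le21R/\sqrt K\lesssim R\sqrt{(H+1)q'/T}.
\]
The theorem follows, since $q'\lesssim d\log(2\kappa T/(1-\rho))+\log(1/\delta)$. \qed

\subsection{Proof of Proposition~\ref{prop:lpn}}

It is well known that automata can encode parities (see, e.g., \cite{GLS25a}). The extra issue
here is that the windows of one trajectory overlap. We separate them with a marker. Let $N$ be
large, and put $h=\lceil\log_2(40N)\rceil$, $W=1+h+N$ and $\gamma=N^{-1/2}$. The \emph{marker}
is the word $a^\star=(1,\dots,1,-1)$ of length $h$.

\medskip\noindent$\bullet$ \textbf{Step 1) The system:} Write
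$(u_{t-W},\dots,u_{t-1})=(\varsigma,a,x)$, with parts of lengths $1$, $h$ and $N$. Call a time
$t\ge W$ \emph{active} if $a=a^\star$ and $x$ contains no marker. We build a system whose
noiseless output is $\gamma\varsigma\chi_S(x)$ at active times and zero otherwise.

Use state blocks $0,\dots,W-1$, each of dimension $h$, so that $n=hW$. Block $0$ receives
$u_te_1$. For $1\le i\le h$, the map from block $i-1$ to block $i$ is
$\one\{u_t=a_i^\star\}I$. For $i=h+j$, it is $u_tP(u_t)$ if $j\in S$ and $P(u_t)$ otherwise,
where
\[
P(1)e_l=e_{\min(l+1,h)},\qquad P(-1)e_l=\one\{l<h\}\,e_1 .
\]
The matrix $P$ tracks the current run of ones, and it erases the state when a marker is
completed. The output is $\gamma$ times the sum of the last block, and $D=0$.

Every function on $\cU=\{\pm1\}$ is affine, so this is a BLDS. In any product of the matrices
$A(\pm1)$, each column is zero or a signed basis vector. So the product has norm at most
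$\sqrt n$. Products of $W$ factors vanish. Thus Assumption~\ref{ass:stab} holds with
$\kappa=2\sqrt n$, $\rho=1-1/(2W)$ and $b=c=1$.

\medskip\noindent$\bullet$ \textbf{Step 2) Simulating a trajectory:} Generate inputs by fair
coin tosses. Whenever a marker is completed, discard any sample in use and start feeding in the
bits of a fresh LPN sample. If all $N$ bits are fed without completing a marker, return to coin
tosses. Every input is a fresh uniform bit. Two markers cannot overlap, so at each active time
$x$ is a complete LPN sample, and different active times use different samples.

At inactive times, output $N(0,1)$ noise. At an active time, let $\chi=\varsigma\chi_S(x)$, and
let $\ell$ be $\varsigma$ times the noisy label. Given the inputs, these variables $\ell$ are
independent, with mean $\chi/2$. We convert them to Gaussians, in the spirit of the rejection
kernels of \cite{BBH18}. Let $\bar\varphi$ be the density of the equal mixture of
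$N(\gamma,1)$ and $N(-\gamma,1)$. Draw the output from the density
\[
\bar\varphi(y)\big(1+\ell\operatorname{clip}(2\tanh\gamma y)\big),
\]
where $\operatorname{clip}$ truncates to $[-1,1]$. To do so, draw $|y|$ under $\bar\varphi$ and
then draw its sign. After averaging over $\ell$, this density agrees on $|y|\le\sqrt N/2$ with
$\bar\varphi(y)(1+\chi\tanh\gamma y)$, which is the density of $N(\gamma\chi,1)$. So the
simulated trajectory is within total variation $Te^{-\Omega(N)}$ of a true one.

\medskip\noindent$\bullet$ \textbf{Step 3) Decoding:} Run the algorithm with
$\varepsilon^2=\gamma^22^{-h-1}/40$. All its parameters are polynomial in $N$. Suppose it
succeeds, and apply \eqref{eq:iso} with window $W$. The event $\{\varsigma=1,\ a=a^\star\}$ has
probability $2^{-h-1}$. Conditionally on it, the estimated response, without its direct term,
has mean squared error at most $\gamma^2/40$. A uniform $x$ contains a marker with probability
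at most $N2^{-h}\le1/40$. So the sign of the estimated response on $(1,a^\star,x)$ equals
$\chi_S(x)$ for all but a $1/20$ fraction of $x$.

For a uniform $x$, compare this sign at $x$ and at $x$ with bit $i$ flipped. The comparison
decides whether $i\in S$ with probability at least $9/10$. Majority votes over $O(\log N)$
trials for each $i$ recover $S$. \qed

\section{Proof of Corollary~\ref{cor:real}}

We apply the classical Hankel realization method \cite{HK66,Isi73}, computed through Gramians
as in \cite{BPP15}. Let $\hat\cH$ be the Hankel matrix of \eqref{eq:out}. A word of length
$\ell-1$ splits into two words in $\ell$ ways. So Lemma~\ref{lem:stab}(c) gives
\[
\|\hat\cH-\cH\|_F^2=\sum_{\ell\ge1}\ell\,\|\hat G_\ell-G_\ell\|_F^2
\le H\varepsilon_T^2+R^2/T\le\Delta^2 .
\]
Factor $\cH=\cO\cR$, where $\cO$ stacks the blocks $CA_a$ and $\cR$ lists the blocks $A_{a'}B$.
The matrices $\cH_i=\cO A_i\cR$, $\cH_B=\cO B$ and $\cH_C=C\cR$ are submatrices of $\cH$.
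Denote the same submatrices of $\hat\cH$ by hats. Let $U\Sigma V^\top$ be the rank-$n$
truncated singular value decomposition of $\hat\cH$, and set
\[
\hat A_i=U^\top\hat\cH_iV\Sigma^{-1},\qquad\hat B=U^\top\hat\cH_B,\qquad
\hat C=\hat\cH_CV\Sigma^{-1}.
\]

Let $W=U^\top\cH V$, so that $\|W-\Sigma\|_\op\le\Delta$. By Weyl's inequality, the smallest
singular values of $\Sigma$ and $W$ are at least $3s_n/4$ and $s_n/2$. Hence
$\|\Sigma^{-1}-W^{-1}\|_\op\le8\Delta/(3s_n^2)$. Put $S=U^\top\cO$. Since $W=S\cR V$ is
invertible, so is $S$, and $S^{-1}=\cR VW^{-1}$. Therefore
\[
SA_iS^{-1}=U^\top\cH_iVW^{-1},\qquad SB=U^\top\cH_B,\qquad CS^{-1}=\cH_CVW^{-1}.
\]
The error in $\hat B$ is at most $\Delta$. The errors in $\hat A_i$ and $\hat C$ are at most
$4\Delta/(3s_n)+8s_1\Delta/(3s_n^2)\le4s_1\Delta/s_n^2$.

It remains to avoid forming $\hat\cH$. Let $(\tilde A_i,\tilde B,\tilde C)$ be the matrices of
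\eqref{eq:out}, and factor $\hat\cH=\tilde\cO\tilde\cR$ as above. The Gramians
$X=\tilde\cO^\top\tilde\cO$ and $Y=\tilde\cR\tilde\cR^\top$ are obtained from zero by $H$
iterations of
\[
X\leftarrow\tilde C^\top\tilde C+\sum_{i=0}^p\tilde A_i^\top X\tilde A_i,\qquad
Y\leftarrow\tilde B\tilde B^\top+\sum_{i=0}^p\tilde A_iY\tilde A_i^\top .
\]
By polar decomposition, $\tilde\cO$ and $\tilde\cR$ equal $X^{1/2}$ and $Y^{1/2}$ up to
isometries. Let $U'\Sigma V'^\top$ be the rank-$n$ truncated singular value decomposition of
$X^{1/2}Y^{1/2}$. We may then choose $U$ and $V$ so that $U^\top\tilde\cO=U'^\top X^{1/2}$ and
$\tilde\cR V=Y^{1/2}V'$. These two matrices have polynomial size, and together with
$(\tilde A_i,\tilde B,\tilde C)$ and $\Sigma$ they determine $\hat A_i$, $\hat B$ and $\hat C$.
\qed

\end{document}
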